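# Quasiconjugates of Pairs of Functions, a Criterion for Topological Equivalence of Quasiconvex Maximization and Its Reverse Convex Dual, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thach's quasiconjugate $f^H$ turns quasiconvex maximization over a convex set into a reverse convex program without a duality gap. We compare the two problems at all feasible points. Let $f,g$ be continuous quasiconvex functions on $R^n$ that vanish at the origin and increase strictly to infinity along every ray. We prove that the correspondence between the Lagrange points of $(f,g)$ and of $(f^H,g^H)$ extends to a homeomorphism $\Phi$ of $R^n\setminus\{0\}$ with $f^H\circ\Phi=-f$ and $g^H\circ\Phi=-g$ if and only if it is one-to-one. This is the case when one of the functions has smooth sublevel sets and one has strictly convex sublevel sets. If the correspondence is not one-to-one, such a homeomorphism still exists away from the Lagrange points, and homeomorphisms of $R^n\setminus\{0\}$ satisfy both identities up to any prescribed error. The statement for three functions is false. Applications to convex bodies are given.

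## 1. Introduction

Thach [19] associated with the problem

$$\max\{f(x):x\in D\}\tag{P}$$

the reverse convex program

$$\min\{f^H(v):v\in R^n\setminus\operatorname{int}D^0\},\tag{P*}$$

where $f^H$ is the quasiconjugate of $f$ and $D^0$ is the polar of $D$. He assumed that $f$ is upper semicontinuous (usc), quasiconvex and minimal at $0$, and that $D$ is compact, convex and contains $0$. His main result [19, Theorem 5.1] states that $-\sup(\mathrm P)=\inf(\mathrm P^*)$, and it converts global solutions of either problem into global solutions of the other.

Optimal values and optimality conditions in this duality have been studied in much greater generality (see [12, 15, 18, 20]). For positively homogeneous convex data more is known. Tudisco and Zhang [21] showed that duality preserves nonlinear eigenvalues. Zhang [22, Theorem 4] showed that, under a smoothness assumption, a ratio of two such functions and the dual ratio have homotopy equivalent sublevel sets and corresponding Morse critical points. These results compare invariants of the two problems.

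We ask whether the two problems are the same after a change of variables. Suppose that $0\in\operatorname{int}D$ and that $f$ is continuous, quasiconvex, zero at $0$, and strictly increasing to infinity along rays. We show that the correspondence between Lagrange points extends to a homeomorphism

$$\Phi:D\setminus\{0\}\to R^n\setminus\operatorname{int}D^0,\qquad f^H(\Phi(x))=-f(x),$$

exactly when it is one-to-one. No homogeneity is needed. For example, $\Phi$ exists for every such $D$, polytopes included, if $f$ is also differentiable and strictly convex. When the correspondence is not one-to-one, we construct a closed relation that is a homeomorphism off the Lagrange points and has convex fibres over them. The strict superlevel sets of $f$ on the boundary of $D$ are then still homeomorphic to their dual counterparts.

Section 2 fixes the class of functions. Section 3 constructs a flow and determines which of its trajectories merge. Section 4 proves the main theorem, which concerns a pair of functions. Section 5 deduces the relationship between (P) and (P*) and shows its limits. Section 6 contains applications, and Section 7 compares the results with earlier work.

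## 2. Admissible Functions and Critical Pairs

Throughout, $n\ge2$, $X=R^n\setminus\{0\}$, and $S$ is the Euclidean unit sphere. Let $\mathcal K$ be the set of compact convex sets with $0$ in their interior, with the Hausdorff metric. For $K\in\mathcal K$, let $\gamma_K$ be its gauge and $h_K=\gamma_{K^0}$ its support function. Convergence in $\mathcal K$ is equivalent to uniform convergence on $S$ of the gauges, and also to that of the support functions. A continuous map is *proper* if preimages of compact sets are compact.

**Definition 2.1** [19]. The *quasiconjugate* of $f$ is given on $X$ by

$$f^H(v)=-\inf\{f(x):\langle x,v\rangle\ge1\}.$$

Its value at $0$ will not be needed.

**Definition 2.2.** A function $f:R^n\to R$ is *admissible* if it is continuous and quasiconvex, $f(0)=0$, and $\lambda\mapsto f(\lambda x)$ is strictly increasing and unbounded on $[0,\infty)$ for each $x\in X$.

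**Lemma 2.1.** *Let $f$ be admissible and $K_s=\{f\le s\}$, $s>0$. Then $s\mapsto K_s$ is a continuous map into $\mathcal K$, and $K_s\subset\operatorname{int}K_{s'}$ for $s<s'$. The sets $K_s$ shrink to $\{0\}$ as $s\to0$ and contain any given ball for large $s$. Moreover,*

$$f(x)=s\iff x\in\operatorname{bd}K_s,\qquad f^H(v)=-s\iff v\in\operatorname{bd}K_s^0,\tag{1}$$

*and $f$ and $-f^H$ are proper continuous maps from $X$ to $(0,\infty)$.*

*Proof.* The set $K_s$ is a closed convex neighbourhood of $0$ that contains no ray, so it is compact. Its radial function at $u\in S$ is the unique $\lambda$ with $f(\lambda u)=s$. By continuity and strict monotonicity, this $\lambda$ is continuous in $(s,u)$. The assertions about $K_s$ and $f$ follow.

For $v\in X$, the map $s\mapsto h_{K_s}(v)$ is therefore an increasing homeomorphism of $(0,\infty)$. The infimum defining $f^H(v)$ is attained, so $-f^H(v)\le s$ if and only if $h_{K_s}(v)\ge1$. Hence $f^H(v)$ is less than, equal to, or greater than $-s$ according as $v$ lies in the interior, on the boundary, or outside of $K_s^0$. This gives the assertions about $f^H$. ∎

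**Example 2.1.** For $K\in\mathcal K$ the gauge $\gamma_K$ is admissible, and $\gamma_K^H=-1/h_K$.

**Example 2.2.** A differentiable strictly convex function with minimum value $0$ at the origin, such as $\sum_i(e^{x_i}-1-x_i)$, is admissible. Its sublevel sets $K_s$ are strictly convex. They are also *smooth*, that is, each boundary point lies on only one supporting hyperplane.

For two admissible functions $f,g$ we write

$$K_s=\{f\le s\},\quad L_t=\{g\le t\},\quad F=(f,g),\quad F^*=(-f^H,-g^H).$$

Both $F$ and $F^*$ map $X$ into $(0,\infty)^2$.

**Definition 2.3.** A pair $(x,v)\in X\times X$ is *critical* if $\langle x,v\rangle=1$ and $F(x)=F^*(v)$. The set of critical pairs is denoted by $\Lambda$, and its two projections by $C$ and $C^*$. For $T\subset(0,\infty)^2$, we say that $\Lambda$ is *one-to-one over $T$* if distinct critical pairs with $F(x)\in T$ differ in both coordinates. For $T=(0,\infty)^2$ we just say *one-to-one*.

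By (1), a pair is critical exactly when the hyperplane $\{\langle\cdot,v\rangle=1\}$ supports both $K_{f(x)}$ and $L_{g(x)}$ at $x$. This is the Lagrange condition, and we call the points of $C$ and $C^*$ the *Lagrange points*. The fibres of $\Lambda$ are the compact convex sets

$$\begin{aligned}\Lambda(x)&=\{v\in K_s^0\cap L_t^0:\langle x,v\rangle=1\},&&(s,t)=F(x),\\ \Lambda^{-1}(v)&=\{x\in K_s\cap L_t:\langle x,v\rangle=1\},&&(s,t)=F^*(v).\end{aligned}\tag{2}$$

## 3. A Flow Associated with Two Convex Bodies

Let $K,L\in\mathcal K$, and put

$$a=\tfrac12\gamma_K^2,\qquad b=\tfrac12\gamma_L^2,\qquad\kappa=\max_S\max\{\gamma_K^2,\gamma_L^2\}.$$

The Fenchel conjugate of $a$ is $a^*=\frac12h_K^2$, and

$$w\in\partial a(y)\iff\langle y,w\rangle=\gamma_K(y)^2=h_K(w)^2.\tag{3}$$

In particular $|w|\le\kappa|y|$ for $w\in\partial a(y)$.

For $r>0$ let $a_r(x)=\min_y\{a(y)+|x-y|^2/2r\}$ be the Moreau envelope of $a$. We use the following standard facts [8, 11]. The function $a_r(x)$ is $C^1$ in $(r,x)$. Its gradient $p=\nabla a_r(x)$ is the unique solution of $p\in\partial a(x-rp)$, and it is $1/r$-Lipschitz in $x$. The map $x\mapsto x-rp$ is nonexpansive. Finally,

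$$a_r(x)=a(x-rp)+\tfrac r2|p|^2,\qquad\frac{\partial a_r}{\partial r}(x)=-\tfrac12|p|^2,\tag{4}$$

$$a_1(x)+(a^*)_1(x)=\tfrac12|x|^2.\tag{5}$$

Since $|x-rp|\le|x|$, we have $|p|\le\kappa|x|$. This bound, uniqueness and (3) show that $p$ is continuous in $(K,r,x)$. It is positively homogeneous in $x$. The same statements hold for $b$ and $q=\nabla b_r(x)$.

**Definition 3.1.** Let $\varepsilon=1/2000$. For $0<r\le1$ and $x\in X$ put

$$m=\frac{p+q}2,\qquad d=p-q,\qquad W(m,d)=|d|^2m-\langle m,d\rangle d,\qquad\omega(x)=\frac{\varepsilon}{\kappa^2|x|^2},$$

and

$$V(r,x)=m-\omega(x)W(m,d).$$

A *trajectory* is a solution of $x'(r)=V(r,x(r))$.

The vector $W(m,d)$ is $|d|^2$ times the component of $m$ orthogonal to $d$, and $\omega|d|^2\le4\varepsilon\le1$. Therefore

$$\langle V,d\rangle=\langle m,d\rangle,\qquad|V|\le|m|\le\kappa|x|.\tag{6}$$

The field $V$ is continuous in $(K,L,r,x)$. It is positively homogeneous and locally Lipschitz in $x$, with Lipschitz constants locally bounded in $r>0$.

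Thus exactly one trajectory passes through each point of $(0,1]\times X$. By (6) it exists on all of $(0,1]$. If $x(1)=z$, then $e^{-\kappa}|z|\le|x(r)|\le e^\kappa|z|$. The limit $\pi(z)=x(0)\in X$ therefore exists, and

$$|x(r)-\pi(z)|\le\kappa e^\kappa|z|\,r.\tag{7}$$

For fixed $r>0$, the point $x(r)$ depends continuously on $(K,L,z)$. By (7), so does $\pi(z)$. Also $\pi(\lambda z)=\lambda\pi(z)$ for $\lambda>0$.

By (4) and (6), the derivative of $(a_r-b_r)(x(r))$ is $-\langle m,d\rangle+\langle d,V\rangle=0$. Letting $r\to0$ and using (4), we get

$$(a_r-b_r)(x(r))=(a-b)(x(0))\qquad(0<r\le1).\tag{8}$$

Trajectories may merge at $r=0$. The next lemma controls how they do so.

**Lemma 3.1.** *Let $x,\tilde x$ be distinct trajectories with $x(0)=\tilde x(0)$, and put $\delta(r)=(x(r)-\tilde x(r))/r$. Let $p,q$ and $\tilde p,\tilde q$ be the gradients along $x$ and $\tilde x$. Then:*

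(i) $\liminf_{r\to0}|\delta(r)|>0$;

(ii) *along some sequence $r_k\to0$ one has $p-q\to0$ and $\delta-(p-\tilde p)\to0$.*

*Proof.* By homogeneity we may assume $\kappa|x(0)|=1$. Choose $r_0$ so that $\kappa|x|$ and $\kappa|\tilde x|$ lie in $[\frac12,2]$ on $(0,r_0]$. On this interval, for both trajectories,

$$|p|,|q|,|m|,|V|\le2,\qquad|d|\le4,\qquad\varepsilon/4\le\omega\le4\varepsilon.$$

Consequently $0<|\delta|\le4$. We write $\Delta$ for the difference of a quantity on the two trajectories and a bar for its average, so that $\Delta p=p-\tilde p$ and $\bar p=(p+\tilde p)/2$.

Put $\xi=\delta-\Delta p$ and $\zeta=\delta-\Delta q$. Since $r\xi=\Delta(x-rp)$, monotonicity of $\partial a$ gives $\langle\xi,\Delta p\rangle\ge0$. Likewise $\langle\zeta,\Delta q\rangle\ge0$. Set

$$E=\langle\delta,\delta-\Delta m\rangle=\tfrac12\big(|\xi|^2+|\zeta|^2+\langle\xi,\Delta p\rangle+\langle\zeta,\Delta q\rangle\big).$$

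As $\delta-\Delta m=(\xi+\zeta)/2$ and $\Delta d=\zeta-\xi$, we have

$$|\xi|^2\le2E,\qquad|\delta-\Delta m|\le\sqrt E,\qquad|d-\bar d|=|\tilde d-\bar d|\le\sqrt E.\tag{9}$$

We first show that $\delta$ is nearly orthogonal to $\bar d$. The subgradient inequalities give

$$r\langle\tilde p,\xi\rangle\le a(x-rp)-a(\tilde x-r\tilde p)\le r\langle p,\xi\rangle.$$

Adding $\frac r2(|p|^2-|\tilde p|^2)=r\langle\bar p,\Delta p\rangle$ and using (4), we obtain

$$|a_r(x)-a_r(\tilde x)-r\langle\bar p,\delta\rangle|\le\tfrac r2\langle\xi,\Delta p\rangle.$$

The analogous inequality holds for $b$. By (8), $a_r-b_r$ has the same value at $x$ and at $\tilde x$. Subtraction gives $|\langle\bar d,\delta\rangle|\le E$. Since also $|\langle\bar d,\delta\rangle|\le16$,

$$\langle\bar d,\delta\rangle^2\le16E.\tag{10}$$

Next, $W$ is linear in its first argument, so $\Delta W=W(\delta,\bar d)+Y$, where

$$Y=W(\Delta m-\delta,\bar d)+[W(m,d)-W(m,\bar d)]-[W(\tilde m,\tilde d)-W(\tilde m,\bar d)].$$

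By (9), the first term has norm at most $|\bar d|^2\sqrt E\le4|\bar d|\sqrt E$. For the other two we use

$$|W(m,d)-W(m,d')|\le2|m|\,(|d|+|d'|)\,|d-d'|.$$

Together with (9), this bounds each bracket by $8|\bar d|\sqrt E+4E$. Thus $|Y|\le20|\bar d|\sqrt E+8E$. Now $\langle\delta,W(\delta,\bar d)\rangle=|\bar d|^2|\delta|^2-\langle\bar d,\delta\rangle^2$, so (10) and $|\delta|\le4$ yield

$$\langle\delta,\Delta W\rangle\ge|\bar d|^2|\delta|^2-20|\bar d||\delta|\sqrt E-48E\ge\tfrac12|\bar d|^2|\delta|^2-248E.\tag{11}$$

The equation for $\delta$ is

$$r\delta'=\Delta m-\delta-\omega(x)\Delta W-(\Delta\omega)\,W(\tilde m,\tilde d).$$

The function $\omega$ is Lipschitz on $\{\kappa|x|\ge\frac12\}$. Hence the last term has norm at most $Br|\delta|$, with $B$ independent of $r$. Take the scalar product with $\delta$. By (11) and $4\varepsilon\cdot248<\frac12$,

$$r\langle\delta,\delta'\rangle\le-\tfrac12E-\tfrac\varepsilon8|\bar d|^2|\delta|^2+Br|\delta|^2.$$

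Divide by $r|\delta|^2$, use $|\delta|^2\le16$, and integrate from $r$ to $r_0$. This gives

$$\log|\delta(r)|\ge\log|\delta(r_0)|-Br_0+\frac\varepsilon8\int_r^{r_0}\big(E+|\bar d|^2\big)\frac{d\rho}\rho.\tag{12}$$

Assertion (i) follows. The left side of (12) is at most $\log4$, so the integral stays bounded as $r\to0$. Therefore $E+|\bar d|^2\to0$ along some sequence $r_k\to0$, and (9) gives (ii). ∎

**Theorem 3.1.** *Let $y\in X$ and $N(y)=\partial a(y)\cap\partial b(y)$. If $N(y)=\varnothing$, then $\pi^{-1}(y)$ is a single point. Otherwise $\pi^{-1}(y)=y+N(y)$.*

*Proof.* Let $z_k$ be the value at $r=1$ of the trajectory through $(1/k,y)$. These points lie in a compact subset of $X$, and $\pi(z_k)\to y$ by (7). Any limit point of $(z_k)$ belongs to $\pi^{-1}(y)$, so this set is nonempty.

Suppose that two distinct trajectories $x,\tilde x$ have $x(0)=\tilde x(0)=y$. Along a subsequence of the sequence in Lemma 3.1(ii), $p$ and $q$ converge to a common limit $w$. Passing to the limit in $p\in\partial a(x-rp)$ and $q\in\partial b(x-rq)$ gives $w\in N(y)$. This proves the first assertion.

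Now let $w_0\in N(y)$. The segment $y+rw_0$ avoids $0$, because $\langle y,w_0\rangle>0$. On it $p=q=V=w_0$, so it is a trajectory. Hence $y+N(y)\subset\pi^{-1}(y)$.

Let $x$ be any other trajectory with $x(0)=y$. Apply the argument above with $\tilde x(r)=y+rw_0$. Here $\delta-(p-\tilde p)=(x-y)/r-p$, so

$$(x(r_k)-y)/r_k\to w\in N(y)$$

along the subsequence. If $x$ differed from the trajectory $y+rw$, this would contradict Lemma 3.1(i) for that pair of trajectories. Therefore $x(1)=y+w$. ∎

## 4. Correspondence between Pairs of Functions and Their Quasiconjugates

Let $\pi^0$ be the map of Section 3 for the pair $(K^0,L^0)$, and put

$$\Sigma(K,L)=\{z\in S:a_1(z)=b_1(z)\}.$$

By (5), $\Sigma(K,L)=\Sigma(K^0,L^0)$. For $z$ in this set define

$$\theta(z)=\frac{\pi(z)}{\gamma_K(\pi(z))},\qquad\theta^0(z)=\frac{\pi^0(z)}{h_K(\pi^0(z))}.$$

By (8), $\theta(z)\in\operatorname{bd}K\cap\operatorname{bd}L$ and $\theta^0(z)\in\operatorname{bd}K^0\cap\operatorname{bd}L^0$. Both points depend continuously on $(K,L,z)$.

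**Lemma 4.1.** *Let $x\in\operatorname{bd}K\cap\operatorname{bd}L$. Then*

$$N(x)=\{v\in K^0\cap L^0:\langle x,v\rangle=1\}.$$

*If this set is empty, $\theta^{-1}(x)$ is a single point. Otherwise $\theta^{-1}(x)$ consists of the points $(x+v)/|x+v|$ with $v\in N(x)$, and $\theta^0$ maps such a point to $v$. The same statements hold with $(K,L,\theta)$ and $(K^0,L^0,\theta^0)$ interchanged.*

*Proof.* The formula for $N(x)$ follows from (3). By homogeneity and (8),

$$\theta^{-1}(x)=\{z/|z|:z\in\pi^{-1}(x)\},$$

and Theorem 3.1 describes this set. If $v\in N(x)$, then $h_K(v)=1$ and $x\in\partial a^*(v)\cap\partial b^*(v)$. Theorem 3.1 for $(K^0,L^0)$ gives $\pi^0(v+x)=v$. The last assertion follows from $K^{00}=K$ and $L^{00}=L$. ∎

We can now prove the main theorem.

**Theorem 4.1.** *Let $f$ and $g$ be admissible. There is a closed set $\Gamma\subset X\times X$ with the following properties.*

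(i) *$f(x)=-f^H(v)$ and $g(x)=-g^H(v)$ for all $(x,v)\in\Gamma$.*

(ii) *$\Gamma$ is the union of $\Lambda$ and the graph of a homeomorphism $X\setminus C\to X\setminus C^*$.*

(iii) *There is a homeomorphism $\Gamma\to(0,\infty)\times S$ whose first coordinate is $g(x)$. Both projections $\Gamma\to X$ are proper and onto, with compact convex fibres.*

(iv) *If $\Lambda$ is one-to-one over a set $T\subset(0,\infty)^2$, then $\{(x,v)\in\Gamma:F(x)\in T\}$ is the graph of a homeomorphism $F^{-1}(T)\to(F^*)^{-1}(T)$.*

*Proof.* Consider the closed subset

$$M=\{(s,t,z):z\in\Sigma(K_s,L_t)\}$$

of $(0,\infty)^2\times S$. We first identify its topological type.

Let $e(s,z)$ be the value of $a_1(z)$ for $K=K_s$. It is continuous in $(s,z)$. The minimizer in the definition of $a_1(z)$ is not $0$, since $\partial a(0)=\{0\}$ and $z\ne0$. At every nonzero point $\gamma_{K_s}$ decreases strictly with $s$. Hence $e(s,z)$ is strictly decreasing in $s$. By the definition of $a_1$ and by (5),

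$$0<e(s,z)\le\tfrac12\gamma_{K_s}(z)^2,\qquad0<\tfrac12-e(s,z)\le\tfrac12h_{K_s}(z)^2.$$

So $e(\cdot,z)$ maps $(0,\infty)$ onto $(0,\frac12)$. For $L=L_t$ the value $b_1(z)$ also lies in $(0,\frac12)$, and it is continuous in $(t,z)$. Thus the equation $e(s,z)=b_1(z)$ has a unique solution $s$, which by strict monotonicity is continuous in $(t,z)$. Consequently $(s,t,z)\mapsto(t,z)$ is a homeomorphism of $M$ onto $(0,\infty)\times S$.

Define $\Theta,\Theta^0:M\to X$ by applying to $z$ the maps $\theta,\theta^0$ of the pair $(K_s,L_t)$. These maps are continuous. By (1),

$$F(\Theta(s,t,z))=(s,t)=F^*(\Theta^0(s,t,z)).\tag{13}$$

They are onto by (1) and Lemma 4.1. They are proper by (13), since $S$ is compact.

The map $(\Theta,\Theta^0)$ is injective. Indeed, a value $(x,v)$ determines $(s,t)$ by (13). By Lemma 4.1 and (2), $x$ determines $z$ if $x\notin C$, and $z=(x+v)/|x+v|$ if $x\in C$. Being proper and injective, $(\Theta,\Theta^0)$ is a homeomorphism onto a closed set $\Gamma\subset X\times X$. Property (i) is (13).

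By Lemma 4.1 and (2), the fibre of $\Gamma$ over $x$ is $\Lambda(x)$ if $x\in C$ and a single point otherwise. The fibre over $v$ is $\Lambda^{-1}(v)$ if $v\in C^*$ and a single point otherwise. This completes the proof of (iii). It also shows that $\Gamma\setminus\Lambda$ is the full preimage of $X\setminus C$ under the first projection and of $X\setminus C^*$ under the second.

A proper map into $X$ is closed, and so is its restriction over any subset of $X$. Where such a restriction is bijective, it is a homeomorphism. Applying this to both projections gives (ii) and (iv). ∎

**Corollary 4.1.** *Let $f$ and $g$ be admissible. There is a homeomorphism $\Phi$ of $X$ such that*

$$f^H\circ\Phi=-f,\qquad g^H\circ\Phi=-g,\qquad\Phi(x)=v\ \text{ for all }(x,v)\in\Lambda$$

*if and only if $\Lambda$ is one-to-one. This is the case if one of $f,g$ has smooth sublevel sets and one of them, possibly the same, has strictly convex sublevel sets.*

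*Proof.* Necessity is clear, and sufficiency is Theorem 4.1(iv). By (2), smoothness leaves at most one point in $\Lambda(x)$, and strict convexity leaves at most one in $\Lambda^{-1}(v)$. ∎

For the next corollary we use the cell-like approximation theorem in the following form.

> Let $N$ be homeomorphic to an open subset of the $k$-sphere, and let $N'$ be a metric $k$-manifold without boundary. Every proper surjection $N\to N'$ whose fibres are homeomorphic to compact convex sets is a uniform limit of homeomorphisms $N\to N'$.

See Siebenmann [14], together with Armentrout [1] and McMillan [7] for $k=3$, and Quinn [10] for $k=4$.

**Corollary 4.2.** *Let $f$ and $g$ be admissible, with no assumption on $\Lambda$. Let $T$ be an open subset of $(0,\infty)^2$, or a relatively open subset of a half-line $(0,\infty)\times\{t\}$. For every $\eta>0$ there is a homeomorphism $\Psi:F^{-1}(T)\to(F^*)^{-1}(T)$ with $|F^*\circ\Psi-F|<\eta$.*

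*Proof.* By Theorem 4.1(iii), the set $\Gamma_T=\{(x,v)\in\Gamma:F(x)\in T\}$ is homeomorphic to an open subset of $X$ in the first case and of $S$ in the second. The sets $F^{-1}(T)$ and $(F^*)^{-1}(T)$ are manifolds of the same dimension as $\Gamma_T$. In the second case this holds because they are open in $\operatorname{bd}L_t$ and $\operatorname{bd}L_t^0$.

Give $F^{-1}(T)$ the metric $|x-x'|+|F(x)-F(x')|$, and give $(F^*)^{-1}(T)$ the analogous metric. Approximate the two projections of $\Gamma_T$ within $\eta/2$ by homeomorphisms $H$ and $H^*$. By Theorem 4.1(i), $\Psi=H^*\circ H^{-1}$ has the required property. ∎

**Remark 4.1.** If $f$ is admissible and $\varphi$ is nondecreasing, then $(\varphi\circ f)^H=-\varphi(-f^H)$ on $X$, because the infimum defining $f^H$ is attained. The identity $f(x)=-f^H(v)$ on $\Gamma$ therefore passes to $\varphi\circ f$, which may be bounded or discontinuous.

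## 5. Duality Relationship between the Two Programs

Let $D\in\mathcal K$, let $f$ be admissible, and take $g=\gamma_D$. By Example 2.1,

$$D\setminus\{0\}=\{x\in X:g(x)\le1\},\qquad R^n\setminus\operatorname{int}D^0=\{v\in X:-g^H(v)\le1\}.\tag{14}$$

**Theorem 5.1.** *Let $D\in\mathcal K$, let $f$ be admissible, and let $\Gamma$ be given by Theorem 4.1 for $(f,\gamma_D)$.*

(i) *$\Gamma$ relates every nonzero feasible point of* (P) *to a feasible point of* (P\*), *and conversely. For $(x,v)\in\Gamma$ one has $f(x)=-f^H(v)$, and $x$ is feasible, or optimal, exactly when $v$ is.*

(ii) *If $x$ is optimal, the points related to it are the minimizers of $f^H$ on $\{\langle x,\cdot\rangle\ge1\}$. If $v$ is optimal, the points related to it are the vectors $u/\langle u,v\rangle$, where $u\ne0$ is an outer normal to $D^0$ at $v$.*

(iii) *The critical pairs $(x,v)$ with $x\in D$ lie on the graph of a homeomorphism*

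$$\Phi:D\setminus\{0\}\to R^n\setminus\operatorname{int}D^0\quad\text{with}\quad f^H\circ\Phi=-f$$

*if and only if $\Lambda$ is one-to-one over $(0,\infty)\times(0,1]$. In that case $\Phi$ can be chosen to map $\operatorname{bd}D$ onto $\operatorname{bd}D^0$, and it maps the local solutions of* (P) *onto those of* (P\*). *The condition holds for every $D\in\mathcal K$ if $f$ has smooth, strictly convex sublevel sets. It holds for every admissible $f$ if $D$ is smooth and strictly convex.*

(iv) *With no assumption on $\Lambda$, for each $\alpha\ge0$ and $\eta>0$ there are homeomorphisms*

$$\{x\in\operatorname{bd}D:f(x)>\alpha\}\to\{v\in\operatorname{bd}D^0:f^H(v)<-\alpha\},$$

$$\{x\in\operatorname{int}D:f(x)>\alpha\}\to\{v\notin D^0:f^H(v)<-\alpha\},$$

*under which $|f(x)+f^H(v)|<\eta$.*

*Proof.* (i) This follows from (14) and Theorem 4.1(i), (iii), since $0$ is not optimal for (P).

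(ii) Let $s=\max_Df$. Then $D\subset K_s$ and $K_s^0\subset D^0$.

If $x$ is optimal, then $x\in\operatorname{bd}D\cap\operatorname{bd}K_s$. On $\{\langle x,\cdot\rangle\ge1\}$ we have $f^H\ge-s$, with equality exactly on $\{v\in K_s^0:\langle x,v\rangle=1\}$. This set is nonempty, and it equals $\Lambda(x)$ by (2).

If $v$ is optimal, then $1\le h_D(v)\le h_{K_s}(v)=1$. By (2), $\Lambda^{-1}(v)=\{x\in D:\langle x,v\rangle=1\}$. This is the nonempty set of normalized outer normals to $D^0$ at $v$. In both cases Theorem 4.1(ii) finishes the argument.

(iii) Necessity is clear. For sufficiency apply Theorem 4.1(iv) and (14). The origin is not a local solution of (P), so $\Phi$ matches the local solutions. The last two assertions follow from Corollary 4.1.

(iv) Apply Corollary 4.2 with $T=(\alpha,\infty)\times\{1\}$ and with $T=(\alpha,\infty)\times(0,1)$. ∎

Part (ii) says that on optimal points $\Gamma$ is exactly the correspondence of [19, Theorem 5.1(ii), (iii)]. The next three examples, all in $R^2$, show the limits of the results.

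**Example 5.1** (the condition on $\Lambda$ cannot be omitted). Let $f=\|\cdot\|_\infty$ and $D=[-1,1]\times[-\frac12,\frac12]$. The solutions of (P) form two segments. Problem (P\*) minimizes $-1/\|v\|_1$ subject to $|v_1|+\frac12|v_2|\ge1$, and its only solutions are $(\pm1,0)$. So no bijection from $D\setminus\{0\}$ to the dual feasible set carries $f$ to $-f^H$.

**Example 5.2** ($\Phi$ need not be Lipschitz). Let $f=\|\cdot\|_\infty$, and let $D$ be the unit disc. Theorem 5.1(iii) applies. On the unit circle, at a small angle $\tau$ from a coordinate axis,

$$f=\cos\tau,\qquad-f^H=1/(\cos\tau+|\sin\tau|).$$

At a small angle $\tau$ from a diagonal,

$$f=(\cos\tau+|\sin\tau|)/\sqrt2,\qquad-f^H=1/(\sqrt2\cos\tau).$$

A homeomorphism $\Phi$ of the circle with $f^H\circ\Phi=-f$ must therefore change distances like $|\tau|\mapsto\tau^2/2$ at the maxima and like $|\tau|\mapsto\sqrt{2|\tau|}$ at the minima. Neither it nor its inverse is Lipschitz.

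**Example 5.3** (three functions). Let $f_1=x_1^2+3x_2^2$, $f_2=3x_1^2+x_2^2$ and $f_3=2x_1^2+2x_2^2$. All three equal $1$ at $(\frac12,\frac12)$. The quasiconjugate of a positive definite form $x^TAx$ is $-1/(v^TA^{-1}v)$. So $f_1^H(v)=f_2^H(v)=-1$ forces $v_1^2=v_2^2=\frac34$, and then $f_3^H(v)=-\frac43$. No map at all satisfies $f_i^H\circ\Phi=-f_i$ for $i=1,2,3$.

Under the original hypotheses of [19] the two feasible sets may have different dimensions. A weaker comparison remains valid, and its proof is elementary.

**Theorem 5.2.** *Let $f:R^n\to\bar R$ be usc and quasiconvex with $f(0)=\inf f$, and let $D$ be a compact convex set containing $0$. For each real $\alpha>f(0)$, the sets*

$$\{x\in D:f(x)\ge\alpha\}\quad\text{and}\quad\{v\notin\operatorname{int}D^0:f^H(v)\le-\alpha\}$$

*are compact and have isomorphic Čech cohomology. In particular, one is empty if and only if the other is.*

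*Proof.* The set $A=\{f<\alpha\}$ is open and convex and contains $0$, so $A^0$ is compact. For $v\ne0$, each of the conditions $f^H(v)\le-\alpha$ and $v\in A^0$ is equivalent to $\langle\cdot,v\rangle<1$ on $A$. The two sets in the statement are thus $D\setminus A$ and $\{v\in A^0:h_D(v)\ge1\}$.

By the separation theorem, these are the two projections of the compact set

$$Z=\{(x,v)\in D\times A^0:\langle x,v\rangle\ge1\}.$$

Both projections have compact convex fibres. By the Vietoris–Begle theorem [16], a continuous surjection of compact metric spaces with acyclic fibres induces an isomorphism of Čech cohomology. ∎

## 6. Applications

**Application 6.1.** Let $K\in\mathcal K$ be arbitrary, with radial function $\rho_K=1/\gamma_K$. Apply Theorem 5.1(iii) with $f=\gamma_K$ and $D$ the unit ball. We obtain a homeomorphism $\Phi$ of $S$ such that

$$h_K\circ\Phi=\rho_K.$$

Thus the radial function of such a body is a reparametrization of its support function. For smooth bodies it is known that both functions describe the same equilibrium points (see [6]).

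**Application 6.2.** Let $K,L\in\mathcal K$, and suppose that $\Lambda$ is one-to-one for $(\gamma_K,\gamma_L)$. Theorem 4.1(iv) gives a homeomorphism $\Phi:\operatorname{bd}L\to\operatorname{bd}L^0$ with $\gamma_K=1/(h_K\circ\Phi)$. Its positively homogeneous extension $\Psi$ is a homeomorphism of $X$ satisfying

$$\frac{\gamma_K(x)}{\gamma_L(x)}=\frac{h_L(\Psi(x))}{h_K(\Psi(x))}\qquad(x\in X).\tag{15}$$

For arbitrary $K,L\in\mathcal K$, the hypothesis holds once $L$ is replaced by $UL$, for almost every rotation $U$. To see this, we use the following theorem [13, Section 2.3]: for two convex bodies $K,L$, the rotations $U$ for which $K$ and $UL$ contain parallel segments lying in parallel supporting hyperplanes form a set of Haar measure zero.

By (2), two critical pairs with the same $v$ produce such segments in $K$ and $UL$. Two critical pairs with the same $x$ produce such segments in $K^0$ and $UL^0$. Both events have measure zero.

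**Application 6.3.** Let $K,L$ be convex bodies with a common interior point, which we take as the origin. Their common supporting hyperplanes are parametrized by $\operatorname{bd}K^0\cap\operatorname{bd}L^0$. Suppose that no hyperplane supports both bodies at the same point. Theorem 4.1(iv) for $(\gamma_K,\gamma_L)$ and $T=\{(1,1)\}$ shows that the space of common supporting hyperplanes is homeomorphic to $\operatorname{bd}K\cap\operatorname{bd}L$. For separated bodies, spaces of common supporting hyperplanes are studied in [2, 3].

## 7. Discussion

The closest earlier result known to us is Zhang's [22, Theorem 4], which continues [21]. For gauges on $R^n$, its assumption for Morse equivalence says that $L$ is smooth and $K$ is strictly convex. Its conclusion is that the two ratios in (15) have homotopy equivalent sublevel sets and corresponding Morse critical points.

Under the same assumption, Corollary 4.1 and Application 6.2 show that the two ratios differ by a single homeomorphism. The assumption can moreover be weakened to the condition that $\Lambda$ be one-to-one, which holds in almost every relative rotation. Theorem 4.1 also removes homogeneity, and Corollary 4.2 needs no condition on $\Lambda$. On the other hand, [22] treats reflexive Banach spaces and compositions with linear operators, which we do not consider.

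Duality with both objective and constraint given by quasiconvex functions was considered by Rubinov and Şimşek [12]. The correspondence of Lagrange points is not new: it is implicit in [19] and explicit, for homogeneous functions, in [21, 22]. What Theorem 4.1 adds is its extension to all points.

Several ingredients of the proofs are classical. Transporting a function along a time-dependent vector field is Moser's method [9], and (5) is Moreau's decomposition [8]. Regularizing the two terms of a difference of convex functions separately appears in [5, 17]. The incidence space in Theorem 5.2 is in the spirit of Dowker [4]. The term $m$ of our vector field would suffice for the conservation law (8). The correction $-\omega W$ produces the term $|\bar d|^2$ in (12), and this is what prevents trajectories from merging at points that are not Lagrange points.

Theorem 5.1 assumes more about the data than [19, Theorem 5.1]. Under the original assumptions we prove only Theorem 5.2. Finally, $\Phi$ is obtained from differential equations, and we make no claim about the cost of computing it.
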